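# How Many Parser Calls Does the Most Probable Sentence Need? A Case Study in the Limits of Entropy-Bounded Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Many inference algorithms in natural language processing search over label sequences while consulting the model only for scores. Corlett and Penn (2021) analyzed one such search for the Most Probable Sentence problem for pCFGs, and bounded the product of its cost and its error in terms of entropy. We prove that the exponents in their bounds are optimal for every search that learns about its instance only through inside and Viterbi computations under tag constraints. The search may be randomized, may constrain words in any order, and receives exact answers. For finite-state grammars with two tags, on a sentence with $N$ parse trees, attaining error $N^{\kappa}$ can require $N^{1-\kappa-\varepsilon}$ parser calls, for any fixed $0\le\kappa<1$ and arbitrarily small $\varepsilon>0$. The corresponding entropy bound holds for sentences drawn from a fixed, known pCFG, provided that the search sees neither the words nor the names of their tags. These lower bounds need no complexity assumption. They do not apply to algorithms that inspect both the grammar and the sentence.

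## 1 Introduction

When a decoding problem is intractable, we often split it in two. A dynamic program scores partial solutions, and a search procedure decides which partial solutions to score. Best-first search, beam search, ancestral sampling and simulated annealing can all be arranged in this way. The arrangement is convenient because the search need not change when the model does.

Corlett and Penn (2021), henceforth CP, gave a guarantee for a search of this kind. They studied the Most Probable Sentence (MPS) problem, which asks for the likeliest tag sequence of a sentence under a pCFG. If that sequence has conditional probability $1/R$, their $A^*$ search finds it with $O(nR)$ parser calls on a sentence of $n$ words. If the search is stopped early, each doubling of its budget halves the guaranteed error. They related both bounds to the entropy of a tree given its sentence.

These results leave open how much of the cost is due to the particular search. Theirs is deterministic, tags the words in a fixed order, and uses scores only to sort a queue. A better search might exploit the fact that the scores are exact marginals of one distribution. For example, if one tag sequence is given extra weight against a flat background, bisection finds it in about $n$ calls, however small the extra weight is.

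We show that in the worst case no such strategy improves the exponent, at any level of error. Our example has one tag sequence that is exponentially more probable than any other, and yet any given marginal is, with overwhelming probability, *exactly* that of a flat distribution. We obtain it by expanding a point mass in Haar wavelets and cancelling the coarse terms. Small grammars can perform this cancellation with nonnegative weights.

Section 3 defines the model and states the main bounds. Sections 4 and 5 construct and analyze the distribution. Section 6 realizes it with finite-state grammars, and Section 7 with one fixed pCFG. Section 8 considers other models, and determines the number of calls needed for exact search, up to a polynomial factor, as a function of sentence length.

## 2 Previous Work

Most lower bounds in this area are reductions. Sima'an (2002) proved MPS to be NP-complete. Lyngsø and Pedersen (2002) proved hardness for the most probable string of an HMM, and Brejová et al. (2007) did so for the most probable labelling under a fixed HMM. Strong inapproximability results are known for Bayesian networks (Park and Darwiche, 2004) and sum-product networks (Conaty et al., 2017). These results do not distinguish a cost of $R$ from a cost of $\sqrt R$. The customary tools for that purpose are the exponential time hypotheses, but refutations of these have recently been announced (see MIT Hardness Group et al., 2026). This is a further reason to want unconditional bounds.

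Algorithms polynomial in the inverse probability of the best string were given by de la Higuera and Oncina (2011). Shorvon et al. (2026) analyze sampling methods whose cost is governed by the same quantity. Kakade et al. (2023) learn HMMs efficiently from exact conditional probabilities. Their guarantee is in total variation distance, so it need not locate a mode of exponentially small probability.

The closest precedent that we know of is the optimality theorem for $A^*$ of Dechter and Pearl (1985). It compares exact algorithms that explore the same search graph with the same consistent heuristic. Our searches may be approximate, and may score any partial assignment, whether or not it lies in a chosen search tree. An adversary must therefore keep all overlapping marginals consistent with one small grammar.

Several of our ingredients are classical. Selecting products of Haar functions by their total level goes back to Roth (1954), and a similar truncation underlies the sparse grids of Smolyak (1963). The fact that an interval sum involves at most two Haar functions per level is used in database query estimation (Matias et al., 1998). We also use the product of a grammar and an automaton (Bar-Hillel et al., 1961) and the renormalization of weighted grammars (Abney et al., 1999; Chi, 1999). To our knowledge, the resulting lower bounds are new.

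## 3 Tagging and Parser Calls

The problem is the following.

**Most Probable Sentence Problem (MPS)**

*Instance:* A pCFG $G$ and a sentence $s$ of $n$ words.

*Question:* Which sequence of tags (pre-terminals) carries the greatest total probability among the trees with yield $s$?

A *partial assignment* $a$ fixes the tags of any subset of the words. As in CP, $p_G(s|a)$ denotes the total probability of the trees with yield $s$ that agree with $a$. Despite the notation, it is a joint probability. Let $M_G(s)$ be its maximum over complete tag sequences. The *error* of a tag sequence $x$ is $M_G(s)/p_G(s|x)$.

A *parser call* on $a$ returns:

- the exact value of $p_G(s|a)$;
- the largest probability of a single tree with yield $s$ that agrees with $a$; and
- the lexicographically first tag sequence carried by a tree attaining that maximum.

If no tree agrees with $a$, the call just returns zero. A *score-driven search* is a randomized algorithm that makes parser calls adaptively and then outputs a tag sequence. It knows the family from which its instance is drawn, and it may compute without limit between calls. The candidate tags of each word are numbered, and calls and answers refer to them by number.

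This model includes branch-and-bound on these scores with dynamic word orders, beam search and local search. It also includes sampling tag sequences from the posterior, which takes $O(n)$ calls per sample for a fixed tag set. When there are two tags, restricting words to subsets of their tags adds no power.

Let $t(s)$ be the most probable tree and $\tau(s)$ its tag sequence, with ties broken as above. Let $N$ be the number of trees of positive probability with yield $s$, and let $H$ be the entropy of the tree given this sentence. Logarithms are in base 2. Then

$$
R:=\frac{p_G(s)}{M_G(s)}\ \le\ B:=\frac{p_G(s)}{p_G(s|\tau(s))}\ \le\ \frac{p_G(s)}{p_G(t(s))}\ \le\ 2^{H}\ \le\ N. \tag{1}
$$

The last two steps hold because Shannon entropy lies between min-entropy and the logarithm of the support size.

In this language, CP's Lemmata 5.5 and 6.2 say that, for a fixed number of tags per word, error at most $E\ge1$ is attainable with

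$$
O\big(1+n\min\{R,\ B/E\}\big)\ \text{ calls.} \tag{2}
$$

To recall why, run $A^*$ on prefixes of the tag sequence. If the best prefix in the queue is complete, return it. If its score is at most $E\,p_G(s|\tau(s))$, return $\tau(s)$. The best score in the queue is always at least $M_G(s)$, so the error is at most $E$. Prefixes of equal length describe disjoint sets of trees, so at most $\min\{R,B/E\}$ of each length are expanded.

In particular, $O(nN^{1-\kappa})$ calls suffice for error $N^\kappa$. We will show that this exponent cannot be lowered. Call a grammar *right-linear* if, apart from start rules $S\to X$ and lexical rules, every rule has the form $X\to TY$ or $X\to T$ with $T$ a tag.

**Theorem 3.1** *Fix $0\le\kappa<1$ and $0<\varepsilon<1-\kappa$. For infinitely many $n$ there is a family of right-linear pCFGs such that:*

- *each grammar has two tags and $O(n^2)$ rules, and generates only the sentence $w^n$;*
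- *each gives that sentence the same number $N=2^{\Theta(n)}$ of trees; and*
- *on a uniformly random member, any score-driven search making at most $N^{1-\kappa-\varepsilon}$ calls has error greater than $N^{\kappa}$ with probability $1-2^{-\Omega(n)}$.*

Since $N$ is the largest quantity in (1), the lower bound also holds with any of the others in its place. For the smallest quantity, $R$, we can say more: even a very poor approximation can cost nearly as much as CP's exact search.

**Theorem 3.2** *Fix $C\ge0$ and $0<\varepsilon<1$. For infinitely many $n$ there is a family of right-linear pCFGs with the first two properties above and a common value $R=2^{\Theta(n)}$, such that, on a uniformly random member, any score-driven search making at most $R^{1-\varepsilon}$ calls has error greater than $R^{C}$ with probability $1-2^{-\Omega(n)}$.*

Both theorems follow from Lemmata 5.3 and 6.2. We choose the parameters at the end of Section 6.

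## 4 An Exemplary Distribution

Fix integers $b\ge3$, $1\le d\le b$ and $m\ge1$. Put

$$
q=2^b,\qquad \ell=q-1,\qquad n=\ell m,\qquad D=dm,\qquad [q]=\{0,\dots,q-1\}.
$$

The sentence will have $m$ blocks of $\ell$ words, with tags 0 and 1. A vector $x\in[q]^m$ is represented by the tag sequence $\langle x\rangle$ whose $i$th block is $1^{x_i}0^{\ell-x_i}$. All other tag sequences will have probability zero.

Fixing the $k$th tag of block $i$ imposes either $x_i\ge k$ or $x_i<k$. Thus:

**Lemma 4.1** *For every partial assignment $a$, the vectors $x$ for which $\langle x\rangle$ agrees with $a$ form a box, that is, a product of $m$ possibly empty intervals.*

We want to place a peak at a vector $y$ without disturbing many box sums. Consider first one coordinate. For $0\le j\le b$, divide $[q]$ into $2^j$ consecutive intervals of equal length, and let $I_j(y)$ be the one containing $y$. Let $J=\{*,0,1,\dots,b-1\}$, and define

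$$
\chi_{*,y}=1,\qquad \chi_{j,y}=2\cdot\mathbf 1_{I_{j+1}(y)}-\mathbf 1_{I_j}(y)\quad(0\le j<b),
$$

where the last term denotes the indicator function of $I_j(y)$. The Haar function $\chi_{j,y}$ is $+1$ on the half of $I_j(y)$ containing $y$, is $-1$ on the other half, and is zero elsewhere. Assign the *levels* $|*|=0$ and $|j|=j$. Since

$$
2^j\chi_{j,y}=2^{j+1}\mathbf 1_{I_{j+1}(y)}-2^j\mathbf 1_{I_j(y)},
$$

the sum $\sum_{j\in J}2^{|j|}\chi_{j,y}$ telescopes to $q\mathbf 1_{\{y\}}$.

For $x,y\in[q]^m$ and $\mathbf j\in J^m$, put $|\mathbf j|=\sum_i|j_i|$ and $\chi_{\mathbf j,y}(x)=\prod_i\chi_{j_i,y_i}(x_i)$. Multiplying the one-coordinate identities gives

$$
q^m\,\mathbf 1[x=y]=\sum_{\mathbf j\in J^m}2^{|\mathbf j|}\chi_{\mathbf j,y}(x). \tag{3}
$$

Call $\mathbf j$ *coarse* if $|\mathbf j|\le D$, and *fine* otherwise. Let $\Gamma\le(b+1)^m$ be the number of coarse indices. Our unnormalized distribution is

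$$
W_y(x)=\underbrace{3}_{\text{decoy}}+\underbrace{2^{(b-d)m}\,\mathbf 1[x=y]}_{\text{peak}}+\underbrace{\sum_{\mathbf j\text{ coarse}}\Big(1-2^{|\mathbf j|-D}\chi_{\mathbf j,y}(x)\Big)}_{\text{mask}}. \tag{4}
$$

The decoy will make the Viterbi answers uninformative, and the mask will hide the peak from the inside scores.

Each term of the mask lies in $[0,2]$. Also, the peak is $2^{-D}$ times the left side of (3), so the mask cancels its coarse terms. We therefore have:

**Lemma 4.2** *$W_y$ is positive, $W_y(y)\ge2^{(b-d)m}$, and $W_y(x)\le3+2\Gamma$ for $x\ne y$. Moreover,*

$$
W_y(x)=3+\Gamma+\sum_{\mathbf j\text{ fine}}2^{|\mathbf j|-D}\chi_{\mathbf j,y}(x).
$$

Every fine index has a coordinate other than $*$, so its function sums to zero over $[q]^m$. Hence, for every $y$,

$$
\sum_xW_y(x)=(3+\Gamma)q^m. \tag{5}
$$

Note also that $\chi_{\mathbf j,y}(x)$, and hence $W_y(x)$, depends on $x$ and $y$ only through their bitwise exclusive-or $x\oplus y$.

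As an example, take $m=1$, $b=3$, $d=1$ and $y=0$. Then $W_y=(8,4,6,6,6,6,6,6)$. An interval has the same sum as it would under the constant function 6, unless it separates the first two entries.

## 5 What a Search Can Learn

The same behaviour persists in many dimensions, where the peak can be exponentially high.

**Lemma 5.1** *For any box $A$ and uniformly random $y\in[q]^m$,*

$$
\Pr_y\Big[\sum_{x\in A}W_y(x)\ne(3+\Gamma)|A|\Big]\le\beta:=\big(2(b+1)\big)^m\,2^{-D}.
$$

**Proof:** Write $A=A_1\times\dots\times A_m$. For $j\ne*$, the sum of $\chi_{j,y_i}$ over $A_i$ is zero whenever $I_j(y_i)$ is contained in $A_i$ or is disjoint from it. At most two of the $2^j$ intervals at level $j$ satisfy neither condition, and $I_j(y_i)$ is uniform among these $2^j$ intervals. The sum is therefore nonzero with probability at most $2^{1-|j|}$. This bound is trivial for $j=*$.

The sum of $\chi_{\mathbf j,y}$ over $A$ is the product of these one-coordinate sums, and the $y_i$ are independent. So it is nonzero with probability at most $2^{m-|\mathbf j|}$, which is less than $2^{m-D}$ when $\mathbf j$ is fine. There are at most $(b+1)^m$ fine indices. A union bound and Lemma 4.2 complete the proof. ■

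Consider a family of instances $(G_y,s_y)$ indexed by $y\in[q]^m$, each with $n$ words and tags numbered 0 and 1. We say that it *realizes* $W$ if there is a constant $c>0$, independent of $y$, such that:

- **(A)** $p_{G_y}(s_y|\langle x\rangle)=cW_y(x)$ for every $x$, and all other tag sequences have probability zero;
- **(B)** for every $x$, the best tree with yield $s_y$ and tags $\langle x\rangle$ has probability $3c$; and
- **(C)** the number $N$ of trees is independent of $y$, and $q^m\le N\le(D+3)(b+1)^mq^m$.

**Lemma 5.2** *On a uniformly random member of a family realizing $W$, a score-driven search making at most $Q$ calls outputs $\langle y\rangle$ with probability at most $Q\beta+q^{-m}$.*

**Proof:** Let $a$ be a partial assignment, and let $A$ be its box from Lemma 4.1. Define the *flat answer* to $a$ to be zero if $A$ is empty. Otherwise it consists of $c(3+\Gamma)|A|$, the value $3c$, and the lexicographically first $\langle x\rangle$ with $x\in A$. This answer does not depend on $y$. By (A), (B) and Lemma 5.1, the true answer to a fixed $a$ differs from it with probability at most $\beta$.

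Fix the random choices of the search, and run it on flat answers, cutting it off if it attempts more than $Q$ calls. This determines at most $Q$ partial assignments and at most one output, all independent of $y$. Except with probability $Q\beta$, the true answers to all of those assignments are flat. In that event the real execution coincides with this one, by induction on the calls. The output so determined equals $\langle y\rangle$ with probability at most $q^{-m}$. Averaging over the random choices proves the claim. ■

**Lemma 5.3** *Let $L=1+\log(b+1)$, and suppose that $2^m\ge bm+3$. In any family realizing $W$, the ratio $R$ is independent of $y$, and*

$$
2^{bm}\le N\le2^{(b+L)m},\qquad 2^{dm-1}\le R\le2^{(d+L)m}.
$$

*On a uniformly random member, any score-driven search making at most $2^{(d-L-1)m}$ calls has error greater than $2^{(b-d-L)m}$ with probability at least $1-2^{1-m}$.*

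**Proof:** The bounds on $N$ follow from (C), since $D+3\le2^m$. The hypothesis also gives $2^m>5$, so

$$
3+2\Gamma\le5(b+1)^m<2^{Lm}. \tag{6}
$$

By (5), $R=(3+\Gamma)q^m/\max_xW_y(x)$. This is independent of $y$ because $W_y(x)$ depends only on $x\oplus y$. From (4),

$$
2^{(b-d)m}\le\max_xW_y(x)\le3+2\Gamma+2^{(b-d)m}\le2(3+\Gamma)2^{(b-d)m}.
$$

Together with (6), this gives the bounds on $R$.

By Lemma 4.2 and (6), every output other than $\langle y\rangle$ has error greater than $2^{(b-d-L)m}$. Finally, $\beta=2^{(L-d)m}$, so Lemma 5.2 bounds the probability of outputting $\langle y\rangle$ by $2^{-m}+q^{-m}\le2^{1-m}$. ■

## 6 The Trade-off Between Error and Calls

It remains to realize $W$ with small grammars. The mask has exponentially many terms, but one counter is enough to generate them.

We describe a weighted machine with a finite control and an integer counter, initially zero. The machine depends on $b$ and $d$, but not on $m$ or $y$. It begins by choosing one of three modes. For each block $i$, it chooses $y_i,x_i\in[q]$ and emits $\ell$ copies of the word $y_i$, with tags $1^{x_i}0^{\ell-x_i}$. It may stop after any block. Choices have weight 1 and leave the counter unchanged, except as follows.

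- **Decoy mode.** Stopping has weight 3.
- **Peak mode.** The machine must choose $x_i=y_i$. It also chooses one of $2^{b-d}$ dummy labels for each block.
- **Mask mode.** The machine keeps a sign $\sigma\in\{-1,0,1\}$, initially 1, and a switch, initially on.
  - On entering block $i$, it chooses $j_i\in J$ and multiplies $\sigma$ by $\chi_{j_i,y_i}(x_i)$.
  - It decrements the counter at each of the first $|j_i|$ positions of the block.
  - The last $d$ positions of each block are *credit positions*. On entering one, the machine may turn the switch off permanently.
  - At a credit position with the switch on, it increments the counter.
  - At a credit position with the switch off and $\sigma\ne0$, it either keeps $\sigma$ or sets it to zero, each with weight $1/2$.
  - Stopping has weight $1-\sigma$.

The decrementing positions and credit positions do not overlap, since $(b-1)+d\le\ell$. The weight of a run is the product of the weights of its choices. A run is *accepted* if its weight is positive and its counter ends at zero. Write $s_y$ for the sentence whose $i$th block consists of $\ell$ copies of $y_i$.

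**Lemma 6.1** *The accepted runs with words $s_y$ and tags $\langle x\rangle$ have total weight $W_y(x)$ and maximum weight 3. The number of accepted runs with words $s_y$ is independent of $y$ and satisfies the bounds in (C).*

**Proof:** Decoy mode contributes one run of weight 3. Peak mode contributes $2^{(b-d)m}$ runs of weight 1 if $x=y$, and none otherwise.

In mask mode, fix $\mathbf j$. There are $D$ credit positions in all, and the switch is on for an initial segment of them. The counter ends at zero exactly when that segment has length $|\mathbf j|$. So no switching time is possible for fine $\mathbf j$, and exactly one is possible for coarse $\mathbf j$, counting "never" as a time.

In the coarse case, the remaining choices are fair coin tosses. Each of the $D-|\mathbf j|$ credit positions with the switch off halves the expected value of $\sigma$. The expected final sign is therefore $2^{|\mathbf j|-D}\chi_{\mathbf j,y}(x)$. Including the stopping weight, these runs have total weight

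$$
1-2^{|\mathbf j|-D}\chi_{\mathbf j,y}(x),
$$

as in (4). Each has weight at most 2. There are at most $D+1$ of them, since a run is determined by the position, if any, at which a coin sets $\sigma$ to zero.

Summing over $x$, the number of accepted runs lies between $q^m$ and $q^m(2+(D+1)\Gamma)$, which gives the bounds in (C). Replacing $(y,x)$ by $(y',x\oplus y\oplus y')$ is a bijection between the accepted runs for $s_y$ and those for $s_{y'}$. ■

To turn runs into trees, let the control state at each position record the mode, the position within the block, that block's choices, the sign and the switch. There are $q^{O(1)}$ states, and a run is determined by its sequence of states. Each state $u$ determines $\mathrm{word}(u)$, $\mathrm{tag}(u)$ and a counter move $z(u)\in\{-1,0,1\}$. The weight of a run $u_1,\dots,u_n$ has the form

$$
\alpha(u_1)\,\omega(u_1,u_2)\cdots\omega(u_{n-1},u_n)\,\eta(u_n),
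$$

where forbidden starts, steps and stops have weight zero.

We also need the usual renormalization. Take a grammar with nonnegative rule weights, and delete its zero-weight rules and useless nonterminals. Suppose that the trees rooted at each nonterminal $X$ have finite total weight $Z_X$. Multiply the weight of each rule by $Z_Y$ for every nonterminal occurrence $Y$ on its right side, and divide by $Z_X$ for its left side $X$. The result is a pCFG. The factors cancel within a tree, so each complete tree has its original weight divided by $Z_S$.

**Lemma 6.2** *$W$ is realized by right-linear pCFGs with two tags and $q^{O(1)}n^2$ rules, each generating only $w^n$.*

**Proof:** Fix $y$. Use nonterminals $[k,u,h]$, where $1\le k\le n$, $|h|\le n$, and $\mathrm{word}(u)$ is the $k$th word of $s_y$. Include the following rules whenever their nonterminals exist:

| Rule | Weight |
|---|---|
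| $S\to[1,u,z(u)]$ | $\alpha(u)$ |
| $[k,u,h]\to T_{\mathrm{tag}(u)}\ [k+1,u',h+z(u')]$ | $\omega(u,u')$ |
| $[n,u,0]\to T_{\mathrm{tag}(u)}$ | $\eta(u)$ |
| $T_0\to w$ and $T_1\to w$ | $1$ |

Trees of positive weight correspond bijectively to accepted runs with words $s_y$, preserving tags and weights. By (5), $Z_S=(3+\Gamma)q^m$ for every $y$. After renormalization, Lemma 6.1 gives (A), (B) and (C) with $c=1/Z_S$. ■

**Proof of Theorem 3.1:** Since $L=O(\log b)$, we can fix $b\ge3$ with $\varepsilon b\ge4L+4$. Put $d=\lfloor(1-\kappa-\varepsilon/2)b\rfloor$. Then

$$
b-d-L\ge\kappa(b+L),\qquad d-L-1\ge(1-\kappa-\varepsilon)(b+L).
$$

In particular, $1\le d\le b$. For all sufficiently large $m$, the bound on $N$ in Lemma 5.3 gives

$$
N^{\kappa}\le2^{(b-d-L)m},\qquad N^{1-\kappa-\varepsilon}\le2^{(d-L-1)m}. \tag{7}
$$

Apply the last part of that lemma to the family of Lemma 6.2. As $b$ is fixed, $m=\Theta(n)$ and there are $O(n^2)$ rules. ■

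**Proof of Theorem 3.2:** Put $d=\lfloor b/(C+2)\rfloor$. For a sufficiently large fixed $b$,

$$
b-d-L\ge C(d+L),\qquad d-L-1\ge(1-\varepsilon)(d+L).
$$

Apply Lemmata 5.3 and 6.2 as before, now using the bounds on $R$. ■

In the proof of Theorem 3.1 we may also take $b=\lceil\log m\rceil$. The grammars then have polynomially many rules, $\varepsilon$ falls to $O(\log\log n/\log n)$, and the search succeeds with probability at most $2^{1-m}$.

## 7 Holding the Grammar Constant

CP also study sentences drawn from a fixed grammar. Let $H_n$ be the conditional entropy of the tree given the sentence, among sentences of length $n$. In their per-word notation, $H_n=nH_{G,n}(t|s)$.

A search that knows both the grammar and the sentence needs no parser calls. So far we have revealed the sentence and hidden the grammar. We now reveal the grammar and hide the sentence.

**Theorem 7.1** *Fix $0\le\kappa<1$ and $0<\varepsilon<1-\kappa$. There is a pCFG $G$, with two tags for each word and sentences of unbounded length, for which $H_n=\Theta(n)$ and the following hold at all sufficiently large lengths $n$ that it generates.*

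1. *On every sentence of length $n$, CP's search attains error at most $2^{\kappa H_n}$ with $O(n2^{(1-\kappa)H_n})$ calls.*
2. *Draw $s$ from $G$ conditioned on length $n$. Suppose that a score-driven search knows $G$ and $n$, but sees neither the words of $s$ nor the names of their tags. If it makes at most $2^{(1-\kappa-\varepsilon)H_n}$ calls, its error exceeds $2^{\kappa H_n}$ with probability $1-2^{-\Omega(n)}$.*

**Proof:** Choose $b$ and $d$ as for Theorem 3.1. The nonempty strings over $\{-1,0,1\}$ that sum to zero form a deterministic context-free language. This language therefore has an unambiguous grammar $G_0$ in Chomsky normal form. Let $S_0$ be its start symbol.

We combine $G_0$ with the machine of Section 6. A nonterminal $[u,X,u']$ will derive a stretch of a run that begins in state $u$, ends in state $u'$, and has a sequence of counter moves derived by $X$. For all states $u,u',v,v'$ and a constant $\lambda>0$, take these rules:

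| Rule | Condition | Weight |
|---|---|---|
| $S\to[u,S_0,u']$ | | $\alpha(u)\eta(u')$ |
| $[u,X,u']\to[u,Y,v]\ [v',Y',u']$ | $X\to YY'$ in $G_0$ | $\omega(v,v')$ |
| $[u,X,u]\to T_{\mathrm{word}(u),\mathrm{tag}(u)}$ | $X\to z(u)$ in $G_0$ | $\lambda$ |
| $T_{w,0}\to w$ and $T_{w,1}\to w$ | $w\in[q]$ | $1$ |

The two tags of each word are numbered by their second subscript.

A tree determines a state sequence and a $G_0$-derivation of its counter moves, and conversely. Each adjacent pair of states contributes its weight $\omega$ exactly once, at the lowest common ancestor of the two positions. Since $G_0$ is unambiguous, trees of positive weight correspond bijectively to accepted runs. A tree with $n$ words has $\lambda^n$ times the weight of its run.

The number of trees with $n$ words below any nonterminal is at most exponential in $n$. All total weights are therefore finite if $\lambda$ is small enough. Renormalize to obtain $G$.

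The sentences of $G$ are the $s_y$, for $y\in[q]^m$ and $m\ge1$. By Lemma 6.1, for each $m$ the instances $(G,s_y)$ realize $W$, with $c=\lambda^n/Z_S$. By (5), all sentences of length $n$ are equally probable. Drawing one is thus the same as drawing $y$ uniformly.

For each such sentence, $p_G(s)/p_G(t(s))=(3+\Gamma)q^m/3$. Taking logarithms in (1) and averaging over sentences gives

$$
bm\ \le\ \log\frac{p_G(s)}{p_G(t(s))}\ \le\ H_n\ \le\ \log N\ \le\ (b+L)m.
$$

Hence $H_n=\Theta(n)$, and $B\le2^{H_n}$ for every sentence of length $n$. Part 1 follows from (2). Part 2 follows from $2^{H_n}\le N$, (7) and Lemma 5.3. ■

CP's Theorem 7.1 assumes that the grammar is stationary and ergodic. We do not claim those properties for $G$. As the last display shows, $G$ satisfies the conclusion of their theorem on every sentence.

## 8 Other Applications and Limits

CP observe that their analysis extends to graphical models in which partial assignments can be scored. Our lower bound extends as well. For fixed $b$, a grammar from Lemma 6.2 is a time-inhomogeneous Markov chain with $O(n)$ hidden values at each position, each emitting a binary variable. Theorems 3.1 and 3.2 therefore apply to marginal MAP in chain-structured Bayesian networks, when the model is accessed through the corresponding calls on those binary variables.

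Our examples have little entropy per word. With two tags, some such restriction is necessary: the next result shows that far fewer than $2^n$ calls always suffice for grammars with short descriptions. It determines the base of the exponential exactly.

**Theorem 8.1** *Suppose that each word has $r\ge2$ tags, with $r$ fixed, and put $K=((r+1)/2)^n$.*

1. *On any known family of at most $2^{\Lambda}$ instances, a score-driven search can solve MPS exactly, with probability at least $2/3$, using $\lceil(\Lambda+2)K\rceil$ calls. No bound is claimed on its other computation.*
2. *There is a family of $2^{O(n)}$ right-linear pCFGs, each with $O(n)$ rules, on which this success probability requires at least $2K/3-2$ calls.*

**Proof:** For part 1, choose a random partial assignment by independently giving each word one of its $r$ tags or leaving it free, with all $r+1$ options equally likely. We claim that any nonzero real function $f$ on tag sequences has a nonzero sum over the agreeing sequences with probability at least $1/K$.

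The $r+1$ options for the first word turn $f$ into its $r$ restrictions and their sum. At least two of these functions are nonzero, because if only one restriction is nonzero, then so is the sum. Induction proves the claim. This is the familiar distance bound for a product of parity-check codes (Elias, 1954).

Make $\lceil(\Lambda+2)K\rceil$ independent calls of this kind, and solve MPS for any member of the family consistent with the answers. Apply the claim to the difference between a member's tag-sequence probabilities and the true ones. The probability that some member with a nonzero difference survives is at most $2^{\Lambda}e^{-(\Lambda+2)}<1/3$.

For part 2, let $e_1,\dots,e_r$ be the indicator functions of the tags. Choose $g_1,\dots,g_n$ independently and uniformly from the $r(r+1)/2$ functions $e_k$ and $e_k-e_{k'}$ with $k<k'$. Exactly $r$ of these functions are nonzero at any given tag, and exactly $r$ have a nonzero sum. Put $g(x)=\prod_ig_i(x_i)$. For any fixed partial assignment, the sum of $g$ over the agreeing sequences is then nonzero with probability exactly $1/K$.

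Build a right-linear grammar for $w^n$ with two branches. The first generates each tag sequence once, with weight 3. The second tracks the running product of the $g_i(x_i)$, which lies in $\{-1,0,1\}$, and gives $x$ weight $1+g(x)$. This takes $O(n)$ rules. Renormalize. Each $x$ has probability proportional to $4+g(x)$, and its best tree lies in the first branch. The optimal sequences are those with $g(x)=1$.

As in Lemma 5.2, fix the random choices of a search making at most $Q$ calls, and run it on the answers that would result from $g=0$. Consider its calls, its output, and the empty assignment, which determines the normalization. Except with probability $(Q+2)/K$, the sum of $g$ vanishes on all of these. In that event the real execution is identical, and its output is not optimal. Success probability $2/3$ therefore requires $Q\ge2K/3-2$. ■

With two tags and grammars of polynomial description length, the worst-case number of calls is thus $(3/2)^n$, up to a polynomial factor.

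The restriction to hard constraints also matters. Suppose that a call could multiply each tag at each position by an arbitrary positive integer and return the exact reweighted total. That total is a polynomial of degree $n$ whose coefficients are the tag-sequence probabilities. Choose the multipliers uniformly from $\{1,\dots,n2^{\Lambda+2}\}$, for integer $\Lambda$. A nonzero polynomial of degree $n$ then vanishes with probability at most $2^{-\Lambda-2}$ (Schwartz, 1980). One call would identify the distribution within a family of size $2^\Lambda$ with probability at least $3/4$, so counting calls would no longer measure the difficulty.

## 9 Conclusions

Among score-driven searches, CP's simple $A^*$ algorithm has the best possible worst-case exponents. Its linear dependence on $R$ cannot be replaced by $R^{1-\varepsilon}$, even if the permitted error is any fixed power of $R$. Its trade-off between calls and error is optimal in the exponent throughout its range. This remains true for sentences drawn from a fixed grammar, when the sentence is accessible only through parser calls.

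Our instances are easy for an algorithm that reads both the grammar and the sentence, since it can read off $y$. The bounds therefore show where an improved worst-case exponent would have to come from: it must use information beyond inside and Viterbi computations under tag constraints. Whether Theorem 7.1 can be made to hold for a stationary, ergodic grammar remains open.
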